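\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Curvature Shortcut by Polynomial Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the curvature shortcut theorem of Mudrik, Kaminer, and Khargonekar. On a generic strongly convex real-analytic objective in dimension $d$, from almost every start, a method that moves in the span of its observed gradients can hit the minimizer in $K$ steps only if $K(K+1)/2\ge d$; for some such objective the least such $K$ is the exact count on an open set of starts. The original argument applies transversality over a space of functions. We replace it with one division of a polynomial, which parametrizes every exceptional instance by an explicit formula with too few variables. The bound is attained by a schedule that queries all of its gradients on one line. The attaining objective is a rational function with condition number arbitrarily close to one.
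\end{abstract}

\begin{IEEEkeywords}
Optimization algorithms, minimum-time control, oracle complexity, genericity, polynomial interpolation.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Lower bounds for first-order optimization commonly model a method by the requirement that it move within the span of the gradients it has seen, and then look for the hardest objective in a class~\cite{NemirovskiYudin1983,Nesterov2018}. Mudrik, Kaminer, and Khargonekar~\cite{MKK2026} keep this model but fix the objective and the start. They treat the span coefficients as controls and count the steps needed to arrive at the minimizer. For a quadratic in dimension $d$ the count is typically $d$, and conjugate gradient achieves it~\cite{HestenesStiefel1952}. Their main result, the curvature shortcut~\cite[Thm.~3]{MKK2026}, shows that away from quadratics the count can drop to about $\sqrt{2d}$ and, generically, no further.

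The threshold comes from a count made in~\cite{MKK2026}: a $K$-step schedule has $\binom{K+1}{2}$ coefficients, and arrival imposes $d$ equations. The proof there, the only one we know of, perturbs the objective by a smooth cutoff at a query point and invokes parametric transversality~\cite{GuilleminPollack1974} with the objective as the parameter. That route leaves several things to be supplied. Cutoffs are not analytic, and the query points are taken to be distinct. The full-rank instance needed for attainment is asserted but not exhibited. Finally, a set of measure zero can be dense, so a lower bound at almost every start does not by itself give an exact count throughout an open set.

Our proof perturbs at the point of arrival instead. A shortest trajectory never visits that point earlier, so a polynomial perturbation splits into a remainder, which determines the trajectory, and a $d$-parameter term that the queries do not see. The arrival condition is linear in those $d$ parameters and is solved by dividing by a scalar. No transversality theorem, regular value, or manifold is involved, and repeated query points are harmless.

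The ingredients have precedents. Finite-dimensional polynomial perturbations are the probes of Hunt, Sauer, and Yorke~\cite{HuntSauerYorke1992}. Expanding a perturbation in products that vanish along an orbit is the interpolation device of Kaloshin and Hunt~\cite{KaloshinHunt}, the closest relative of our division. Bernard and Mandorino~\cite{BernardMandorino2015}, following Gromov, obtain genericity from images of lower-dimensional sets, without the general Sard theorem. Parameter counting with algebraic dependence underlies the square-root bound of Paterson and Stockmeyer for polynomial evaluation~\cite{PatersonStockmeyer1973}. Choosing oracle data first and a function afterwards is standard in performance estimation~\cite{TaylorHendrickxGlineur2017}. The passage from a full-rank schedule to an open set of starts, by the implicit function theorem, is as in~\cite{MKK2026}.

What this paper adds is a proof of the whole theorem from two explicit lemmas, using no result of~\cite{MKK2026}. Lemma~\ref{lem:few} is the division. Because its formula is rational, it also confines the exceptional instances of our example to an algebraic hypersurface, which settles the exact count. Lemma~\ref{lem:enough} writes down a full-rank instance in every dimension.

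Section~\ref{sec:formulation} sets up the notation, Sec.~\ref{sec:count} proves the two lemmas, Sec.~\ref{sec:shortcut} states the theorem, and Sec.~\ref{sec:conclusion} summarizes. The appendix derives the theorem from the lemmas.

\section{Problem Formulation}
\label{sec:formulation}

Throughout, $d\ge3$, and a null set is a set of Lebesgue measure zero. The next two subsections recall the definitions of~\cite{MKK2026}, with the first index of the coefficients shifted by one.

\subsection{Schedules and the exact-reaching value}

A schedule of horizon $K$ is a real array $c=(c_{k,j})_{0\le j<k\le K}$; it has $\binom{K+1}{2}$ entries. For an objective $f\in C^1(\R^d)$ and a start $z_0$ it generates the iterates
\begin{equation}
\label{eq:dyn}
z_k=z_0-\sum_{j<k}c_{k,j}\,g_j,\qquad g_j=\nabla f(z_j).
\end{equation}
The exact-reaching value $V_0(f,z_0)$ is the least $K\ge0$ for which some schedule gives $\nabla f(z_K)=0$, and is infinite if there is none. The threshold horizon is
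\begin{equation}
\label{eq:kstar}
K^\star(d)=\min\bigl\{K:\tbinom{K+1}{2}\ge d\bigr\}
=\Bigl\lceil\tfrac{\sqrt{8d+1}-1}{2}\Bigr\rceil .
\end{equation}
Since $\binom d2\ge d$, we have $2\le K^\star(d)\le d-1$.

\subsection{The matched quadratic and the coplanarity determinant}

Let $f\in C^2$ be strongly convex with minimizer $z^\star$, and put $Q=\nabla^2f(z^\star)$ and $w_0=z_0-z^\star$. The matched quadratic is $\tfrac12(x-z^\star)^\top Q(x-z^\star)$. The grade of $w_0$, also called the matched controllability index, is the least degree of a nonzero polynomial $\pi$ with $\pi(Q)w_0=0$.

Let the first coefficient $\tau=c_{1,0}$ vary, and fix a continuation, that is, the coefficients that produce $z_2,\dots,z_{d-2}$. These may be constants or continuous functions of $\tau$; for $d=3$ there are none. The coplanarity determinant is
\begin{equation}
\label{eq:psi}
\Psi(\tau)=\det\bigl[\,w_0,\ g_0,\ g_1(\tau),\ \dots,\ g_{d-2}(\tau)\,\bigr].
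\end{equation}

\subsection{The objectives and their perturbations}
\label{subsec:class}

Let $\F$ be the class of strongly convex real-analytic functions on $\R^d$. A subset is residual if it contains a countable intersection of dense open sets. No topology is named in~\cite{MKK2026}, so we allow any of the usual ones: convergence of derivatives up to order $s$, where $1\le s\le\infty$, either uniformly on compact sets or uniformly on $\R^d$. All are metrizable, and the proof is the same for each. Remark~\ref{rem:whitney} adds the Whitney topologies.

Let $\Pol$ be the space of polynomials in $x\in\R^d$ of degree at most $4d$. For $p\in\Pol$ set
\begin{equation}
\label{eq:family}
f_p=f+\omega p,\qquad \omega(x)=(1+\|x\|^2)^{-2d}.
\end{equation}
The function $\omega p$ and each of its derivatives have the form $q/(1+\|x\|^2)^m$ with $\deg q\le2m$, and so are bounded. As $\Pol$ is finite-dimensional, $f\in\F$ implies that $f_p\in\F$ for all small $p$, and that $f_p\to f$ as $p\to0$.

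\section{The Two Sides of the Coefficient Count}
\label{sec:count}

This section shows that, within the family~\eqref{eq:family}, fewer than $d$ coefficients almost never reach a critical point, while $d$ or more can do so on an open set.

\subsection{Too few coefficients}

We use two textbook facts about a map $\Gamma$ from an open subset of $\R^m$ into $\R^n$, where $m<n$.
\begin{enumerate}
\item[(F1)] If $\Gamma$ is $C^1$, its image is null.
\item[(F2)] If $\Gamma$ is rational, a nonzero polynomial vanishes on its image.
\end{enumerate}
Both are counts. For (F1), cut a closed cube of the domain into $M^m$ equal cubes; their images have total volume $O(M^{m-n})$. For (F2), clear denominators in the $\binom{M+n}{n}$ monomials of degree at most $M$ in the components of $\Gamma$; they then lie in a space of dimension $O(M^m)$, so they are linearly dependent for large $M$.

\begin{lemma}[Division]
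\label{lem:few}
For every $f\in C^\infty(\R^d)$ the set
\[
E=\{(p,z_0)\in\Pol\times\R^d:\ V_0(f_p,z_0)<K^\star(d)\}
\]
is null. If $f$ is a polynomial, then some nonzero polynomial $R$ on $\Pol\times\R^d$ vanishes on $E$.
\end{lemma}

\begin{proof}
Both conclusions survive finite unions, so fix $0\le K<K^\star(d)$ and consider the pairs with $V_0(f_p,z_0)=K$. Let $\Pol_K\subset\Pol$ be the subspace, of codimension $d$, in which the monomials $x_1^{2K+1},\dots,x_d^{2K+1}$ are absent.

Take such a pair and a schedule $c$ whose iterates satisfy $\nabla f_p(z_K)=0$. No earlier iterate is critical, so none equals $z_K$, and
\[
\ell(x)=\prod_{j<K}\|x-z_j\|^2
\]
has $\ell(z_K)\ne0$. Let $v_i$ be the coefficient of $x_i^{2K+1}$ in $p$. Then
\begin{equation}
\label{eq:division}
p(x)=\inner{v}{x-z_K}\,\ell(x)+r(x),\qquad r\in\Pol_K,
\end{equation}
because the first term has leading part $\inner{v}{x}\|x\|^{2K}$. That term and its gradient vanish at $z_0,\dots,z_{K-1}$. Hence $f_r$ and $f_p$ have the same gradients at those points, and $c$ generates the same iterates for both. At $z_K$ the condition $\nabla f_p(z_K)=0$ reads
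\begin{equation}
\label{eq:v}
v=-\frac{\nabla f_r(z_K)}{\omega(z_K)\,\ell(z_K)} .
\end{equation}

Thus $(r,z_0,c)$ determines $p$: run~\eqref{eq:dyn} on $f_r$, compute $v$ from~\eqref{eq:v}, and substitute in~\eqref{eq:division}. These formulas define a smooth map $\Gamma(r,z_0,c)=(p,z_0)$ on the open set where $\ell(z_K)\ne0$, rational if $f$ is a polynomial, and its image contains every pair under consideration. Its domain has dimension
\[
(\dim\Pol-d)+d+\tbinom{K+1}{2}<\dim\Pol+d,
\]
so (F1) and (F2) give the two conclusions.
\end{proof}

\subsection{Enough coefficients}

For attainment we take every step but the last along $g_0$. A change in one query point then leaves the other query points in place, and the derivative of the endpoint can be read off directly.

\begin{lemma}[Queries on a line]
\label{lem:enough}
Let $f(x)=\tfrac12\|x\|^2$. There is a nonempty open set $\Op\subset\Pol\times\R^d$ such that $f_p\in\F$ and $V_0(f_p,z_0)\le K^\star(d)$ for all $(p,z_0)\in\Op$.
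\end{lemma}

\begin{proof}
Let $K=K^\star(d)$, let $a=2/(K+1)$, and let $e_0,\dots,e_{K-1}$ be orthonormal. Their orthogonal complement has dimension $d-K\le\binom K2$, so it is spanned by some vectors $b_{k,j}$, $0\le j<k<K$. For $t\ge0$ and $0\le k<K$ prescribe the data
\begin{subequations}
\label{eq:data}
\begin{align}
g_k&=(K-k)\,e_0+t\,e_k,\\
z_k&=a\sum_{j<K}g_j-\frac kK\,g_0,\\
H_k&=I+t\sum_{j<k}\bigl(b_{k,j}e_j^\top+e_jb_{k,j}^\top\bigr),
\end{align}
\end{subequations}
together with $z_K=g_K=0$ and $H_K=I+t\operatorname{diag}(1,\dots,d)$. At $t=0$ we have $z_k=g_k=(K-k)e_0$ and $H_k=I$ for all $k\le K$: these are the gradients and Hessians of $f$ at distinct points.

For small $t$ the points stay distinct, and Hermite interpolation realizes the data. Explicitly, let $\ell_k(x)=\prod_{j\le K,\,j\ne k}\|x-z_j\|^4$, and let $q_k$ be the second-order Taylor polynomial at $z_k$ of
\[
\frac{\inner{g_k-z_k}{x-z_k}+\frac12(x-z_k)^\top(H_k-I)(x-z_k)}{\omega(x)\,\ell_k(x)} .
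\]
Then $p=\sum_{k\le K}q_k\ell_k$ has degree at most $4K+2\le4d$, and
\[
\nabla f_p(z_k)=g_k,\quad \nabla^2f_p(z_k)=H_k,\qquad 0\le k\le K .
\]
The formula shows that $p\to0$ as $t\to0$. Fix $t>0$ so small that $f_p\in\F$.

Take $c_{k,0}=k/K$ for $0<k<K$, take $c_{K,j}=a$ for all $j<K$, and set the other coefficients to zero. On $f_p$ this schedule generates the points $z_k$ and ends at the minimizer $z_K=0$. For $j<k<K$, varying $c_{k,j}$ moves $z_k$ at rate $-g_j$ and moves no other query point. Therefore
\begin{equation}
\label{eq:jac}
\frac{\partial z_K}{\partial c_{K,j}}=-g_j,\qquad
\frac{\partial z_K}{\partial c_{k,j}}=a\,H_k\,g_j .
\end{equation}
For each $k\le K$, the vectors $g_0,\dots,g_{k-1}$ have the same span as $e_0,\dots,e_{k-1}$. The span of~\eqref{eq:jac} thus contains every $e_j$ and, for $j<k<K$, every $H_ke_j=e_j+t\,b_{k,j}$. It is all of $\R^d$.

Since $H_K$ is invertible, the equation $\nabla f_p(z_K)=0$ has a surjective derivative in $c$ at this solution. By the implicit function theorem it can be solved for $c$ at all nearby $(p,z_0)$, where also $f_p\in\F$.
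\end{proof}

\section{The Curvature Shortcut}
\label{sec:shortcut}

We can now state~\cite[Thm.~3]{MKK2026}. Write
\[
\F_0=\{f\in\F:\ V_0(f,z_0)\ge K^\star(d)\text{ for almost every }z_0\}.
\]

\begin{theorem}[Curvature shortcut]
\label{thm:main}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] Let $f\in C^3(\R^d)$ be strongly convex. Suppose that $w_0$ has grade $d$ and that $\Psi$ has a simple zero $\tau^\star\ne0$ at which $g_0,\dots,g_{d-2}$ are independent. Then $V_0(f,\cdot)\le d-1$ on a neighborhood of $z_0$, whereas the matched quadratic has value $d$ at $z_0$.
\item[(b)] The set $\F_0$ is residual and dense in $\F$. Some $f\in\F_0$ has $V_0(f,z_0)=K^\star(d)$ at every $z_0$ in a nonempty open set.
\item[(c)] The threshold $K^\star(d)$ equals $d-1$ for $d=3,4$ and is at most $d-2$ for $d\ge5$. Moreover, $d-K^\star(d)\to\infty$.
\end{enumerate}
\end{theorem}

The appendix contains the proof. The substance is part~(b), which combines Lemmas~\ref{lem:few} and~\ref{lem:enough}; part~(a) follows from the intermediate value theorem, and part~(c) is arithmetic. Density is proved directly, so nothing depends on whether $\F$ is a Baire space.

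\begin{remark}[The attaining objective]
\label{rem:example}
The objective in~(b) is rational, and it may be chosen arbitrarily close to the one built in Lemma~\ref{lem:enough}. With $t$ small its Hessian is uniformly close to $I$, so its condition number is as close to one as desired. Its Hessian at the minimizer is close to $H_K$ and so has distinct eigenvalues, which gives grade $d$ at all starts outside $d$ hyperplanes. The full gap, value $K^\star(d)$ against matched index $d$, therefore occurs on an open set of starts.
\end{remark}

\begin{remark}[Whitney topologies]
\label{rem:whitney}
Part~(b) also holds in the Whitney $C^s$ topologies. These are finer, so only density needs comment. The first conclusion of Lemma~\ref{lem:few} uses only that $\omega$ is smooth and positive. By Whitney's theorem~\cite{Whitney1934}, a smooth function on $\R^d$ can be approximated by an analytic one, together with any finite number of derivatives, within any positive continuous error. Applied to a positive, locally finite sum of small bumps, it gives a positive analytic $\omega$ that decays, with those derivatives, as fast as we wish. With such a weight, $f_p$ lies in $\F$ and in a prescribed Whitney neighborhood of $f$ for all small $p$, and the density argument is unchanged.
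\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The curvature shortcut compares $\binom{K+1}{2}$ coefficients with $d$ equations, and both directions of the comparison can be carried out by formula in one finite-dimensional family. Below the threshold, a division expresses $d$ coefficients of the objective through the remaining ones, the start, and the schedule, so short trajectories are exceptional. At the threshold, queries along one line let each coefficient steer the endpoint in a direction that we are free to prescribe through the gradients and Hessians.

\appendix[Proof of Theorem~\ref{thm:main}]

\begin{proof}
(a) Choose a compact interval around $\tau^\star$ on which $g_0,\dots,g_{d-2}$ are independent and at whose endpoints $\Psi$ has opposite signs. Both properties persist for nearby starts. For each such start, $\Psi$ then vanishes somewhere in the interval. There $w_0$ is a combination of $g_0,\dots,g_{d-2}$, and using its coefficients in the last step gives $z_{d-1}=z^\star$.

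On the matched quadratic, induction in~\eqref{eq:dyn} gives $z_k-z^\star=\pi_k(Q)w_0$ with $\deg\pi_k\le k$ and $\pi_k(0)=1$. Grade $d$ thus excludes arrival before step $d$. Gradient steps of lengths $1/\lambda_1,\dots,1/\lambda_d$, where the $\lambda_i$ are the eigenvalues of $Q$, arrive at step $d$ because $\prod_i(I-Q/\lambda_i)=0$.

(b) \emph{Density.} Let $f\in\F$. By Lemma~\ref{lem:few} and Fubini's theorem, for almost every $p$ the starts with $V_0(f_p,z_0)<K^\star(d)$ form a null set. Letting $p\to0$ through such values gives $f_p\in\F_0$ and $f_p\to f$.

\emph{Residuality.} Let $B_n(f)$ be the compact set of starts with $\|z_0\|\le n$ from which a schedule of horizon less than $K^\star(d)$, with all $|c_{k,j}|\le n$, reaches a critical point. These sets increase to $\{z_0:V_0(f,z_0)<K^\star(d)\}$, so
\begin{equation}
\label{eq:gdelta}
\F_0=\bigcap_{n\ge1}\{f\in\F:\ \vol B_n(f)<1/n\}.
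\end{equation}
Suppose $f^{(i)}\to f$. If $z_0\in B_n(f^{(i)})$ for infinitely many $i$, then a subsequence of the corresponding schedules has a common horizon and converges, and its limit shows that $z_0\in B_n(f)$. Fatou's lemma on the ball of radius $n$ now gives $\limsup_i\vol B_n(f^{(i)})\le\vol B_n(f)$. Each set on the right of~\eqref{eq:gdelta} is therefore open, and it is dense because it contains $\F_0$.

\emph{Attainment.} Let $f(x)=\tfrac12\|x\|^2$, with $R$ from Lemma~\ref{lem:few} and $\Op$ from Lemma~\ref{lem:enough}. A nonzero polynomial cannot vanish throughout $\Op$, so for some $p$ the open set
\[
U=\{z_0:\ (p,z_0)\in\Op,\ R(p,z_0)\ne0\}
\]
is nonempty. Then $f_p\in\F$, and $R(p,\cdot)$ is a nonzero polynomial. Outside its zero set, which is null, $V_0(f_p,\cdot)\ge K^\star(d)$; hence $f_p\in\F_0$. On $U$ both bounds hold, so $V_0(f_p,\cdot)=K^\star(d)$ there.

(c) The first triangular numbers are $1,3,6$, so $K^\star(3)=2$ and $K^\star(4)=3$. For $d\ge5$ the inequality $(d-1)(d-2)\ge2d$ shows that $K^\star(d)\le d-2$. Finally, $K^\star(d)\le\lceil\sqrt{2d}\,\rceil$, so $d-K^\star(d)\to\infty$.
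\end{proof}

\end{document}
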